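# Sharp Tail Asymptotics and the Probability of Correct Selection for Asynchronous Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far into the tails the central limit theorem (CLT) for asynchronous Q-learning with adaptive step sizes remains valid. We prove the CLT in relative error, and then on the logarithmic scale up to an explicit critical level. We also bound the tail of the error from both sides, with exponents that match up to constants, from the CLT scale to errors of fixed size. With step sizes of order $1/t$ and Gaussian rewards, the Gaussian approximation breaks down on every instance, because one early reward can be preserved for a long time by bootstrapping. Under the inverse-visit-frequency rule with a large enough gain $k$, the probability of selecting a wrong action is then $\exp\{-\Theta(t^{(2\kappa+1)/(2\kappa+2)})\}$, where $\kappa=k(1-\gamma)$ and $\gamma$ is the discount factor.

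## 1 Introduction

Exploration policies in reinforcement learning are often designed from a Gaussian approximation of the estimated action values. A natural target is the **probability of correct selection (PCS)**, which is then replaced by a signal-to-noise ratio (SNR) [Glynn and Juneja, 2004, Zhu et al., 2023]. For asynchronous Q-learning with adaptive step sizes, Shi et al. [2025a,b] base this replacement on a CLT whose covariance solves a Lyapunov equation. However, a wrong selection requires an error of fixed size, which lies ever more standard deviations from the mean. A CLT does not give the decay rate of such a probability.

Recent refinements of the CLT mainly concern the center of the distribution. Zhang and Xie [2026] obtain sharp Wasserstein rates of fixed order for the last iterate of Markovian stochastic approximation with deterministic step sizes. Rubtsov et al. [2026] and Liu [2026] treat averaged Q-learning. Wang [2026] gives a distributional expansion for synchronous Q-learning with bounded rewards, together with an exponential bound on wrong selection. Work on tails includes high-probability bounds for Q-learning [Qu and Wierman, 2020], sample-path large deviations [Hult et al., 2025], and large deviations for data acquisition [Hu et al., 2026]. The closest tail results are those of Chen et al. [2025] and Agrawal et al. [2026], who prove concentration bounds for general stochastic approximation and show that its tails can be heavier than Gaussian. To our knowledge, these results do not locate the level at which the Gaussian approximation fails on a given Q-learning instance.

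We strengthen the CLT of Shi et al. [2025b] in three ways. Theorem 1 extends it into the tails, for a wider range of step sizes. Theorem 2 gives the order of the tail exponent at every scale up to a fixed error, and shows that the logarithmic range in Theorem 1 is sharp. Theorem 3 gives the order of the PCS exponent and shows that the SNR approximation can have the wrong order in $t$. The lower bounds hold for every instance satisfying the assumptions. They use trajectories that have the correct visit frequencies but perform only a bounded number of Bellman contractions.

## 2 Methodology

Consider a Markov decision process with $S$ states, $A\ge2$ actions, transition kernel $P$ and discount factor $\gamma\in(0,1)$. Write $z=(s,a)$ and $D=SA$. Let $Q^*$, $V^*$ and $a^*$ be the optimal action values, state values and policy. A stationary exploration policy $\pi$ generates pairs $z_t=(s_t,a_t)$, $t\ge0$, with stationary law $\lambda$. Given the past, the reward $r_t$ and the next state $s_{t+1}$ are independent, with laws depending only on $z_t$. The algorithm is

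$$Q_{t+1}(z)=Q_t(z)+\beta_t\mathbf 1\{z=z_t\}\Big(r_t+\gamma\max_aQ_t(s_{t+1},a)-Q_t(z_t)\Big),$$

$$\beta_t=\min\{1,\,p_t/w_t(z_t)\},\qquad p_t=k^\rho/(t+k)^\rho,\qquad k>0,\quad 0<\rho\le1 .$$

The weights $w_t$ are a function of the visit frequencies and converge to $w^*$. With $N_t(z)=\#\{i<t:z_i=z\}$, they include unit weights and the *inverse-visit-frequency rule* $w_t=(N_t+\mathbf 1)/(t+1)$.

The assumptions are stated in Appendix A. In particular, reward tails are at most $Ce^{-cy^\theta}$ for some $\theta\in[1,\infty]$. Gaussian rewards have $\theta=2$, and $\theta=\infty$ means bounded rewards.

Let $W^*$, $\Lambda$, $\Sigma_R$ and $\Sigma_T$ be the diagonal matrices with entries $w^*(z)$, $\lambda(z)$, $\operatorname{Var}(r_t\mid z_t=z)$ and $\operatorname{Var}(V^*(s_{t+1})\mid z_t=z)$. For a deterministic policy $\hat a$, let $P^{\hat a}$ be its kernel on pairs. Put

$$H=(W^*)^{-1}\Lambda,\qquad L=H(\gamma P^{a^*}-I),\qquad B=(W^*)^{-2}\Lambda(\Sigma_R+\gamma^2\Sigma_T).$$

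Let $-\mu(\hat a)$ be the largest real part of an eigenvalue of $H(\gamma P^{\hat a}-I)$. Small errors decay at the rate of the optimal policy, while large positive errors decay at the rate of the slowest policy. We therefore set

$$\mu=\mu(a^*),\qquad \bar\mu=\min_{\hat a}\mu(\hat a),\qquad \kappa=k\mu,\qquad \bar\kappa=k\bar\mu .$$

Let $d\ge0$ be the integer, given by the Jordan form, for which $\|e^{TL}\|\asymp(1+T)^de^{-\mu T}$. For the inverse-visit-frequency rule, $H=I$, $\kappa=\bar\kappa=k(1-\gamma)$ and $d=0$.

We call the case $\rho=1$, $\theta<\infty$ *anomalous*, and all other cases *regular*. Define

$$\eta=\rho,\qquad y_t^*=p_t^{-1/2}\qquad\text{(regular)},$$

$$\eta=\frac{\theta\bar\kappa}{1+\theta\bar\kappa},\qquad y_t^*=\Big(\frac{t^{\kappa-1/2}}{\log^dt}\Big)^{\eta/(2\kappa-\eta)}\qquad\text{(anomalous)},$$

where the last quantity is used only for $\kappa>1/2$. Write $\Delta_t=Q_t-Q^*$, and let $\bar\Phi$ be the standard normal tail.

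**Theorem 1 (CLT in the tails).** *Let Assumptions 1–4 hold, together with one of the following:*

1. *$0<\rho<1$, $\alpha=0$, and $\zeta=\min\{\rho/6,(1-\rho)/2\}$; or*
2. *$\rho=1$, $\kappa>1/2$, $\alpha=1/k$, and $\zeta=\min\{1/6,\ \eta(\kappa-\frac12)/(2\kappa+\eta)\}$.*

*Then $Q_t\to Q^*$ almost surely and $p_t^{-1/2}\Delta_t\xrightarrow{w}N(0,\Sigma_Q)$, where*

$$(L+\tfrac\alpha2I)\Sigma_Q+\Sigma_Q(L+\tfrac\alpha2I)^\top+B=0 .$$

*Moreover, let $\sigma_u^2=u^\top\Sigma_Qu>0$ and $\mathcal T_t(y)=\mathbb P(u^\top\Delta_t>y\sigma_u\sqrt{p_t})$.*

*(a) For every $\zeta'<\zeta$, $\mathcal T_t(y)/\bar\Phi(y)\to1$ uniformly in $0\le y\le t^{\zeta'}$.*

*(b) If $y_t\to\infty$ and $y_t=o(y_t^*)$, then $\log\mathcal T_t(y_t)\sim-y_t^2/2$.*

Shi et al. [2025b] state weak convergence for $\rho>1/2$. When $\rho=1$, they require $k(1-\gamma)\min_zH_{zz}>1$, which implies $\kappa>1$ by Lemma 1. Our condition $\kappa>1/2$ is the classical spectral threshold [Devraj and Meyn, 2020], so the main new content is (a) and (b). For these we need exponential-type tails in place of moment bounds. Our weights include both rules verified in that paper. We do not claim that the range in (a) is optimal.

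For the next result, put $I_t(\varepsilon)=\varepsilon^2/p_t$ in the regular case. In the anomalous case, put

$$I_t(\varepsilon)=\min\{t\varepsilon^2,\ n_\varepsilon^{\eta}\},\qquad n_\varepsilon=t\Big(\frac{\varepsilon}{\log^d(1/\varepsilon)}\Big)^{1/\kappa}.$$

**Theorem 2 (Two-sided tail bound).** *In the setting of Theorem 1, let $B\neq0$, and in the anomalous case let Assumption 5 hold. There are $c,C,\varepsilon_0,t_0>0$ such that*

$$c\,e^{-CI_t(\varepsilon)}\le\mathbb P(\|\Delta_t\|_\infty>\varepsilon)\le C\,e^{-cI_t(\varepsilon)}\qquad(t\ge t_0,\ 0<\varepsilon\le\varepsilon_0).$$

*The same holds for $\mathbb P(u^\top\Delta_t>\varepsilon)$ if $u$ has positive entries. For such $u$, in the anomalous case, $\log\mathcal T_t(y_t)=o(y_t^2)$ whenever $y_t/y_t^*\to\infty$ and $y_t=o(\sqrt t)$.*

For example, take Gaussian rewards, $\rho=1$ and the inverse-visit-frequency rule. The logarithm of the Gaussian tail is correct below $t^{1/2-1/(4\kappa)}$ standard deviations and wrong above that level. A small fixed error has probability $\exp\{-\Theta(t^{2\kappa/(2\kappa+1)})\}$.

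This resembles the transition from Gaussian behavior to one big jump for sums with stretched-exponential tails [Nagaev, 1969]. Here it occurs although the rewards have exponential moments.

## 3 PCS of an Exploration Policy

Following Shi et al. [2025b], let

$$\mathrm{PCS}_t=\frac1S\sum_s\mathbb P\big(Q_t(s,a^*(s))>Q_t(s,a)\text{ for all }a\ne a^*(s)\big).$$

They approximate $-p_t\log(1-\mathrm{PCS}_t)$ by half the smallest SNR, which is a positive constant.

Adding a constant to all action values leaves the ranking unchanged, so the relevant size of the error is its span $\operatorname{sp}(x)=\max x-\min x$. Let $\mu_{\rm sp}$ be the supremum of those $b$ for which all solutions of

$$\dot x(z)=\gamma\sum_{s'}P_z(s')\max_ax(s',a)-x(z)$$

satisfy $\operatorname{sp}(x_T)\le C_be^{-bT}\operatorname{sp}(x_0)$. By Lemma 1, $\mu_{\rm sp}>1-\gamma$ always. With a single state, $\mu_{\rm sp}=1$.

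**Theorem 3 (PCS).** *Under Assumptions 1–4, $1-\mathrm{PCS}_t\le C\exp(-ct^\eta)$.*

*Suppose further that $\rho=1$, $\theta<\infty$, Assumption 5 holds, and the inverse-visit-frequency rule is used.*

1. *For every $k>0$ there is $c>0$ with $-\log(1-\mathrm{PCS}_t)=O(t^{1-c})$. In particular, $p_t\log(1-\mathrm{PCS}_t)\to0$.*
2. *If $k(\mu_{\rm sp}-1+\gamma)>1/2$, then*
$$-\log(1-\mathrm{PCS}_t)\asymp t^{\eta^\sharp},\qquad \eta^\sharp=\frac{\theta(\kappa+\frac12)}{1+\theta(\kappa+\frac12)} .$$

Thus no stationary exploration policy satisfying Assumption 2 attains the exponential rate that the SNR predicts in this setting. Under the condition in part 2, the policy affects only the constant in the exponent, which we do not identify. Since $\eta^\sharp>\eta$, a wrong action is much rarer than a fixed error in value. Finally, any $\rho\in(\eta^\sharp,1)$ eventually gives a higher PCS than $\rho=1$, although its variance is of larger order.

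## A Assumptions

**Assumption 1.** *Each state has exactly one optimal action.*

**Assumption 2.** *The kernel $P^\pi$ of $(z_t)$ is irreducible on all $D$ pairs.*

**Assumption 3.** *We have $w_t=\mathsf w\big((N_t+\mathbf 1)/(t+1)\big)$, where $\mathsf w$ takes values in $(0,\infty)^D$ and is Lipschitz near $\lambda$. We set $w^*=\mathsf w(\lambda)$.*

**Assumption 4.** *For some $\theta\in[1,\infty]$, all reward laws satisfy $\mathbb P(|r|>y)\le Ce^{-cy^\theta}$. For $\theta=\infty$ this means that they are bounded. The table $Q_0$ is independent of the data, and $\|Q_0\|_\infty$ satisfies the same condition.*

**Assumption 5.** *For at least one pair $z^\circ$, $\mathbb P(r_t>y\mid z_t=z^\circ)\ge e^{-Cy^\theta}$ for all large $y$.*

## B Lemmas, Propositions, and Proofs

The constants $c,C>0$ may change from line to line. They may depend on the instance, the step-size rule, $u$, and parameters declared fixed. They never depend on times or deviation levels. Vector inequalities are entrywise.

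Let $\mathcal F_i=\sigma(Q_0,z_0,r_0,\dots,r_{i-1},z_i)$, and define

$$\xi_i=r_i+\gamma V^*(s_{i+1})-Q^*(z_i),\qquad U(x)(s)=\max_a(Q^*+x)(s,a)-V^*(s).$$

Then $\mathbb E[\xi_i\mid\mathcal F_i]=0$. With $\mathbf e_z$ denoting the unit vectors, $\Delta_i$ solves

$$x_{i+1}=x_i+\beta_i\mathbf e_{z_i}\big(\gamma U(x_i)(s_{i+1})-x_i(z_i)+\xi_i\big).\tag{1}$$

Since $\beta_i\le1$, solutions of (1) driven by the same data preserve order. Such comparisons are also used by Wainwright [2019]. By induction, $\|Q_m\|_\infty\le\max\{\|Q_0\|_\infty,\max_{i<m}|r_i|/(1-\gamma)\}$. Hence

$$\mathbb P(\|\Delta_m\|_\infty>Cm^{1/\theta})\le Ce^{-m}.\tag{2}$$

As in the ODE method [Borkar et al., 2024, Shi et al., 2025b], we divide time into blocks. Fix $M\ge1$, and put $T_n=\sum_{i<n}p_i$ and $n^+=\min\{l:T_l\ge T_n+M\}$. The *blocks from $m$* have endpoints $\tau_0=m$ and $\tau_{j+1}=\tau_j^+$. For $n\ge1$, we have $n^+\le Cn$ and $p_{n^+}\asymp p_n$. If $\rho=1$, then $T_l-T_i=k\log(l/i)+O(1)$, so $\tau_j\ge cme^{cj}$.

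Let $\varphi_T$ and $\bar\varphi_T$ be the flows of

$$F(x)=H(\gamma PU(x)-x)\qquad\text{and}\qquad G(x)=H\big(\gamma P\max_ax(\cdot,a)-x\big).$$

The first part of the next lemma is an instance of nonlinear Perron–Frobenius theory [Gaubert and Gunawardena, 2004].

**Lemma 1 (Mean flow).** *There is $v>0$ with $G(v)=-\bar\mu v$, and $\bar\mu\ge(1-\gamma)\min_zH_{zz}$. In the norm $\|x\|=\max_z|x(z)|/v(z)$, used from now on, the following hold.*

1. *$\|\varphi_T(x)\|\le e^{-\bar\mu T}\|x\|$, and $\|\varphi_T(x)-\bar\varphi_T(x)\|\le C$ for $T\le M+1$.*
2. *For some $\delta_0>0$ and all $\|x\|\le\delta_0$, we have $U(x)(s)=x(s,a^*(s))$ and $\varphi_T(x)=e^{TL}x$.*
3. *If $H=I$, then $\operatorname{sp}(\varphi_T(x))\le e^{-(1-\gamma)T}\operatorname{sp}(x)$ and $\mu_{\rm sp}>1-\gamma$.*

*Proof.* For small $\delta>0$, the maps $I+\delta F$, $I+\delta G$ and $I+\delta H(\gamma P^{\hat a}-I)$ preserve order. So do the corresponding flows, and ordered vector fields have ordered flows.

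Brouwer's theorem, applied to the normalization of $I+\delta G$ on the simplex, gives $v\ge0$, $v\neq0$, with $G(v)=-bv$. If $v(z)=0$, this equation forces $v$ to vanish at every successor of $z$. Assumption 2 therefore gives $v>0$. Evaluating at a largest entry gives $b\ge(1-\gamma)\min_zH_{zz}$.

For every $\hat a$, we have $H(\gamma P^{\hat a}-I)v\le-bv$, so $\mu(\hat a)\ge b$. Equality holds when $\hat a$ is greedy for $v$. Thus $b=\bar\mu$.

Since $Lx\le F(x)\le G(x)$ and $Lv\le-\bar\mu v$, comparison with the initial values $\pm\|x\|v$ gives the first bound in part 1. The second follows from Gronwall's inequality, because $F-G$ is bounded. Part 2 follows from Assumption 1 and part 1.

If $H=I$, both flows multiply constant vectors by $e^{-(1-\gamma)T}$, which gives the span bound. Moreover, $G(x)\ge(\gamma P^\pi-I)x$, and $e^{\gamma(P^\pi-I)}$ is a stochastic matrix with positive entries. Hence

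$$\min x+c\operatorname{sp}(x)\le e^{1-\gamma}\bar\varphi_1(x)(z)\le\max x\qquad\text{for all }z .$$

This gives $\mu_{\rm sp}>1-\gamma$. □

Let $\mathcal E_n$ be $p_n$ plus the maximum, over $n\le l\le n^+$ and all $z,s'$, of the three quantities

$$|w_l(z)-w^*(z)|,\qquad\Big|\sum_{i=n}^{l-1}\big(\beta_i\mathbf 1\{z_i=z,s_{i+1}=s'\}-p_iH_{zz}P_z(s')\big)\Big|,\qquad\Big|\sum_{i=n}^{l-1}\beta_i\xi_i\mathbf 1\{z_i=z\}\Big| .$$

**Lemma 2 (One block).**

1. *For $n\ge1$ and $0<\varepsilon\le1$, $\mathbb P(\mathcal E_n>\varepsilon)\le Ce^{-c\varepsilon^2/p_n}$. For fixed $K$ and $m\le n$, such a bound also holds conditionally on $\mathcal F_m$ on the event $\|N_m-m\lambda\|\le K$.*
2. *There is $\varepsilon_1>0$ such that, if $\mathcal E_n\le\varepsilon_1$, every solution of (1) satisfies*
$$\|x_l-\varphi_{T_l-T_n}(x_n)\|\le C\mathcal E_n(1+\|x_n\|),\qquad n\le l\le n^+.\tag{3}$$

*Proof.* We use the standard Poisson decomposition [Benveniste et al., 1990]. If $f(z,s')$ has stationary mean zero, irreducibility gives $\hat f$ with $(\hat f-P^\pi\hat f)(z)=\sum_{s'}P_z(s')f(z,s')$. Then

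$$f(z_i,s_{i+1})=\mathcal D_i+\hat f(z_i)-\hat f(z_{i+1}),\tag{4}$$

where the $\mathcal D_i$ are bounded martingale differences.

For part 1, we may assume that $\varepsilon$ is small and $\varepsilon^2/p_n$ is large. By (4), $N_l-l\lambda$ is a martingale with bounded increments plus $O(1)$. In the conditional version, this martingale starts at time $m$. The maximal Azuma inequality and Assumption 3 bound the first quantity by $C\varepsilon$, outside probability $Ce^{-c\varepsilon^2n}$. Note that $n\ge c/p_n$.

On this event, $\beta_i=p_i/w^*(z_i)+O(p_i\varepsilon)$ throughout the block. The second quantity is then bounded by (4), summation by parts and Azuma's inequality, since $\sum_{n\le i<n^+}p_i^2\le Cp_n$.

For the third, replace $\beta_i$ by $\beta_i\mathbf 1\{\beta_i\le Cp_i\}$, which changes nothing on this event. For small $|b|$, Assumption 4 gives $\mathbb E[e^{b\xi_i}\mid\mathcal F_i]\le e^{Cb^2}$. The exponential maximal inequality with parameter $\pm c\varepsilon/p_n$ completes part 1.

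For part 2, choose $\varepsilon_1$ so that $\beta_i=p_i/w_i(z_i)\le Cp_i$ in the block. Let $\bar x_i=\varphi_{T_i-T_n}(x_n)$ and $f_{z,s'}(x)=\mathbf e_z(\gamma U(x)(s')-x(z))$. These maps are Lipschitz and vanish at zero, and $F=\sum_{z,s'}H_{zz}P_z(s')f_{z,s'}$.

Each sequence $f_{z,s'}(\bar x_i)$ has size and total variation at most $C\|x_n\|$ in the block. Summation by parts therefore gives

$$\sum_{i=n}^{l-1}\beta_if_{z_i,s_{i+1}}(\bar x_i)=\sum_{i=n}^{l-1}p_iF(\bar x_i)+O(\mathcal E_n\|x_n\|)=\bar x_l-x_n+O(\mathcal E_n\|x_n\|).$$

Thus $\|x_l-\bar x_l\|\le C\mathcal E_n(1+\|x_n\|)+C\sum_{n\le i<l}p_i\|x_i-\bar x_i\|$. Gronwall's inequality proves (3). □

We record two consequences for the blocks from $m$. First, let $\rho=1$ and $E=\sum_{\tau_j\le i}\mathcal E_{\tau_j}\le\varepsilon_1$. Iterating (3) with Lemma 1, and using $\prod_j(1+C\mathcal E_{\tau_j})\le e^{CE}$, gives

$$\|x_i\|\le C(m/i)^{\bar\kappa}\|x_m\|+CE.\tag{5}$$

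Second, put $g(i,l)=\|e^{(T_l-T_i)L}\|$. For any $\rho$, if $\mathcal E_{\tau_j}\le\varepsilon_1$ and $\|x_{\tau_j}\|\le\delta_0$ for all $\tau_j\le i$, then

$$\|x_i-e^{(T_i-T_m)L}x_m\|\le C\sum_{\tau_j\le i}g(\tau_j,i)\,\mathcal E_{\tau_j}.\tag{6}$$

Moving an argument of $g$ within a block changes $g$ by at most a constant factor.

**Proposition 1 (Localization).** *Under Assumptions 1–4, for each fixed $\delta>0$,*

$$\mathbb P\Big(\sup_{i\ge n}\|\Delta_i\|>\delta\Big)\le Ce^{-cn^\eta}.$$

*Proof.* Fix a small $\delta_1>0$ and let $n$ be large.

If $\rho=1$, take the blocks from $m=\lceil(\delta_1n)^\eta\rceil$. By Lemma 2, $\mathcal E_{\tau_j}\le\delta_1(m/\tau_j)^{1/4}$ for all $j$, outside probability $C\sum_je^{-c\sqrt{m\tau_j}}\le Ce^{-cm}$. By (2) and (5), outside probability $Ce^{-cm}$,

$$\|\Delta_i\|\le Cm^{1/\theta}(m/i)^{\bar\kappa}+C\delta_1=C(m^{1/\eta}/i)^{\bar\kappa}+C\delta_1 .$$

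The constant in this display does not depend on $\delta_1$. So the right side is at most $\delta$ for all $i\ge n$, if $\delta_1$ is small.

If $\rho<1$, take $m=\lceil n/2\rceil$. Outside probability $Ce^{-cn^\rho}$, we have $\|\Delta_m\|\le Cn$ and $\mathcal E_i\le\delta_1$ for all $i\ge m$. By (3), each block then contracts the norm by a fixed factor, up to an additive $C\delta_1$. The number of blocks between $m$ and $n$ is of order $n^{1-\rho}$. Hence $\sup_{i\ge n}\|\Delta_i\|\le Cne^{-cn^{1-\rho}}+C\delta_1\le\delta$. □

**Lemma 3** (Fan et al., 2013, Theorems 2.1 and 2.2). *There are absolute constants $c,C>0$ with the following property. Let $X=\sum_iX_i$ be a finite sum of martingale differences for a filtration $(\mathcal G_i)$. Let $0<\epsilon\le\frac12$ and $0\le\delta\le c$. Suppose that, almost surely,*

$$|\mathbb E[X_i^j\mid\mathcal G_{i-1}]|\le\tfrac12j!\,\epsilon^{j-2}\,\mathbb E[X_i^2\mid\mathcal G_{i-1}]\quad(j\ge3),\qquad\Big|\sum_i\mathbb E[X_i^2\mid\mathcal G_{i-1}]-1\Big|\le\delta^2 .$$

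*Then, for $0\le y\le c/\epsilon$,*

$$\Big|\log\frac{\mathbb P(X>y)}{\bar\Phi(y)}\Big|\le C\big(y^3\epsilon+y^2\delta^2+(1+y)(\epsilon|\log\epsilon|+\delta)\big).$$

In the setting of Theorem 1, fix $\nu=1$ if $\rho<1$, and fix $\nu\in(\frac12,1]$ with $\nu<\kappa$ if $\rho=1$. Then

$$g(i,l)\le C(p_l/p_i)^\nu e^{-c(T_l-T_i)},\qquad1\le i\le l.\tag{7}$$

For $\rho<1$, this holds because $\log(p_i/p_{i+1})=o(p_i)$. For $\rho=1$, it holds because $g(i,l)\asymp\psi(i/l)$, where $\psi(q)=q^\kappa(1+\log_+(1/q))^d$. Define

$$\omega=\omega_t(\ell)=(\ell p_t)^{\nu-1/2}+\begin{cases}t^{\rho-1},&\rho<1,\\ \psi(\ell^{1/\eta}/t)/\sqrt{\ell p_t},&\rho=1.\end{cases}$$

**Proposition 2 (Relative error).** *In the setting of Theorem 1, there is $\omega_0>0$ such that, for large $t$ and all $y\ge0$ for which $\ell=y^2+\log t$ satisfies $\omega\le\omega_0$,*

$$\big|\log\big(\mathcal T_t(y)/\bar\Phi(y)\big)\big|\le C\big(\ell\omega+\sqrt{\ell\omega}\big).$$

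*Proof.* Steps 1 and 2 use only $\log t\le\ell\le c_0t^\eta$, for a small constant $c_0$. This follows from $\omega\le\omega_0$ if $\omega_0$ is small.

*Step 1: a preliminary bound.* Put $n=\lceil t/2\rceil$ if $\rho<1$, and $n=\lceil K\ell^{1/\eta}\rceil$ if $\rho=1$. Take $K$ large and then $c_0$ small, so that $n<t$ and $\ell p_n$ is small. By Proposition 1, Lemma 2 and a union bound, outside probability $Ce^{-\ell}$,

$$\|\Delta_i\|\le\delta_0,\qquad\mathcal E_i\le C\sqrt{\ell p_i}\le\varepsilon_1,\qquad|\xi_i|\le C\ell\qquad(n\le i\le t).$$

Call this event $\Omega$, and use the blocks from $n$. On $\Omega$, (6) and (7) give

$$\|\Delta_i\|\le b_i:=C\big(g(n,i)+\sqrt{\ell p_i}\big),\qquad n\le i\le t.\tag{8}$$

*Step 2: reduction to a martingale.* Below, sums over $i$ run over $n\le i<t$, and sums over $j$ run over $\tau_j\le t$. Define

$$\Gamma_i=e^{(T_t-T_{i+1})L},\qquad Z=\sum_i\beta_i\xi_i\Gamma_i\mathbf e_{z_i},\qquad L_ix=\frac{\gamma x(s_{i+1},a^*(s_{i+1}))-x(z_i)}{w^*(z_i)}\,\mathbf e_{z_i}.$$

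The stationary mean of $L_i$ is $L$. On $\Omega$, the recursion (1) is linear and $\beta_iw^*(z_i)=p_i(1+O(\sqrt{\ell p_i}))$. Since $I+p_iL=e^{p_iL}+O(p_i^2)$, unrolling the recursion gives

$$\Delta_t=Z+\sum_ip_i\Gamma_i(L_i-L)\Delta_i+O(g(n,t)+R),\qquad R=\sum_jg(\tau_j,t)\sqrt{\ell p_{\tau_j}}\,b_{\tau_j}.$$

Apply (4) entrywise to $L_i-L$. On $\Omega$, the martingale part equals $\sum_ip_i\Gamma_i\mathcal D_i\Delta_i\mathbf 1\{\|\Delta_i\|\le b_i\}$. By Azuma's inequality, outside probability $Ce^{-\ell}$ its norm is at most

$$C\Big(\ell\sum_ip_i^2g(i,t)^2b_i^2\Big)^{1/2}\le CR .$$

For the telescoping part, sum by parts. We have $\|p_i\Gamma_i-p_{i-1}\Gamma_{i-1}\|\le Cp_i^2g(i,t)$, and $\|\Delta_{i+1}-\Delta_i\|\le C\ell p_i$ on $\Omega$. So this part, including its boundary terms, is at most $C\sum_jg(\tau_j,t)\ell p_{\tau_j}\le CR$.

It remains to bound

$$R\le C\sum_jg(\tau_j,t)\,\ell p_{\tau_j}+C\sum_jg(n,\tau_j)g(\tau_j,t)\sqrt{\ell p_{\tau_j}} .$$

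Since $\ell p_{\tau_j}\le(\ell p_{\tau_j})^\nu$, the first sum is $O((\ell p_t)^\nu)$ by (7). If $\rho<1$, the second sum and $g(n,t)$ are both $O(te^{-ct^{1-\rho}})$. If $\rho=1$, then $g(n,\tau_j)g(\tau_j,t)\le C(1+j)^dg(n,t)$ and $\ell p_{\tau_j}\le Ce^{-cj}$. The second sum is then $O(g(n,t))=O(\psi(\ell^{1/\eta}/t))$. In both cases,

$$\mathbb P\big(\|\Delta_t-Z\|>C\omega\sqrt{\ell p_t}\big)\le Ce^{-\ell}.\tag{9}$$

*Step 3: the conditional variance.* The predictable variation of $u^\top Z$ is

$$\langle u^\top Z\rangle=\sum_i\beta_i^2(u^\top\Gamma_i\mathbf e_{z_i})^2\operatorname{Var}(\xi_i\mid z_i).$$

On $\Omega$, replace one factor $\beta_i$ by $p_i/w^*(z_i)$. Then sum by parts in each block against the second quantity in $\mathcal E_{\tau_j}$. The coefficients $p_i(u^\top\Gamma_i\mathbf e_z)^2$ have size and total variation $O(p_{\tau_j}g(\tau_j,t)^2)$ in that block. Therefore

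$$\Big|\langle u^\top Z\rangle-\sum_ip_i^2u^\top\Gamma_iB\Gamma_i^\top u\Big|\le C\sum_jg(\tau_j,t)^2p_{\tau_j}\sqrt{\ell p_{\tau_j}}\le Cp_t(\ell p_t)^{\nu-1/2}.\tag{10}$$

The last step uses $\sqrt{\ell p_{\tau_j}}\le(\ell p_{\tau_j})^{\nu-1/2}$, the bound (7), and $\nu+\frac12\le2\nu$.

The Lyapunov equation gives

$$p_{i+1}\Sigma_Q-p_ie^{p_iL}\Sigma_Qe^{p_iL^\top}=p_i^2B+(p_{i+1}-p_i+\alpha p_i^2)\Sigma_Q+O(p_i^3).$$

The middle term on the right is $O(p_i^3)$ if $\rho=1$, and $O(p_i^2t^{\rho-1})$ if $\rho<1$. Multiply by $\Gamma_i$ on the left and $\Gamma_i^\top$ on the right, and sum over $i$. The left side telescopes to $p_t\Sigma_Q+O(p_ng(n,t)^2)$, and $p_ng(n,t)^2\le C\omega^2\ell p_np_t\le C\omega p_t$. The other errors are summed as in (10). Hence, on $\Omega$,

$$\big|\langle u^\top Z\rangle/(\sigma_u^2p_t)-1\big|\le C_1\omega .$$

*Step 4: Gaussian comparison.* Modify $u^\top Z/(\sigma_u\sqrt{p_t})$ as follows. First replace $\beta_i$ by $\beta_i\mathbf 1\{\beta_i\le Cp_i\}$. By (7), the coefficient of $\xi_i$ is then at most $Cp_t^{\nu-1/2}p_i^{1-\nu}\le C\omega/\sqrt\ell$ in absolute value. There are finitely many conditional laws of $\xi_i$. Each either is concentrated at zero or has positive variance and an exponential moment. So the moment condition of Lemma 3 holds with $\epsilon=C\omega/\sqrt\ell$.

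Next, stop before the predictable variation would exceed $1+C_1\omega$. Finally, append $\lceil\epsilon^{-2}\rceil$ independent symmetric signs with a common $\mathcal F_t$-measurable coefficient in $[0,\epsilon]$. Choose this coefficient to raise the variation to $1-C_1\omega$ if it falls short, and to be zero otherwise.

The resulting sum $X$ equals $u^\top Z/(\sigma_u\sqrt{p_t})$ on $\Omega$, and satisfies Lemma 3 with $\delta^2=C_1\omega$. By (9), with $y_\pm=y\pm C\omega\sqrt\ell$,

$$\mathbb P(X>y_+)-Ce^{-\ell}\le\mathcal T_t(y)\le\mathbb P(X>y_-)+Ce^{-\ell}.$$

Since $|y_\pm|\epsilon\le C\omega_0$, Lemma 3 applies. If $y_-<0$, apply it to $-X$ and take complements. Also, $|\log\bar\Phi(y_\pm)-\log\bar\Phi(y)|\le C\ell\omega$. Thus, with $\Xi=C(\ell\omega+\sqrt{\ell\omega})$,

$$\bar\Phi(y)e^{-\Xi}-Ce^{-\ell}\le\mathcal T_t(y)\le\bar\Phi(y)e^{\Xi}+Ce^{-\ell}.$$

Finally, $\bar\Phi(y)\ge ce^{-2\ell/3}$, and $\Xi\le\ell/12+C$ if $\omega_0$ is small. Hence $e^{-\ell+\Xi}/\bar\Phi(y)\le Ct^{-1/4}\le C\sqrt{\ell\omega}$, so the additive terms can be absorbed. □

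**Proof of Theorem 1.** Almost sure convergence follows from Proposition 1.

For (a), we may take $\zeta'>0$, so that $\ell\le2t^{2\zeta'}$ for large $t$. If $\rho<1$, then $\ell\omega\le C(\ell^{3/2}t^{-\rho/2}+\ell t^{\rho-1})\to0$. If $\rho=1$, then

$$\ell\omega\le C\big(\ell^{\nu+1/2}t^{1/2-\nu}+\ell^{1/2+\kappa/\eta}t^{1/2-\kappa}\log^dt\big).$$

This tends to zero if we take $\nu=1$ when $\kappa>1$, and $\nu$ close to $\kappa$ otherwise. Proposition 2 gives (a).

The matrix $L+\frac\alpha2I$ is Hurwitz, so $\Sigma_Q=\int_0^\infty e^{\alpha T}e^{TL}Be^{TL^\top}dT$. If $\sigma_u=0$, this formula shows that $u^\top Z=0$ almost surely. Then (9) with $\ell=\log t$ gives $u^\top\Delta_t/\sqrt{p_t}\to0$ in probability. Together with (a) for $\pm u$ when $\sigma_u>0$, the Cramér–Wold device gives the CLT.

For (b), observe that $\omega$ is arbitrarily small when $t$ is large and $y/y_t^*$ is small. This is immediate in the regular case. In the anomalous case, $(y_t^*)^2p_t\to0$, and the second term of $\omega$ is at most $C(\sqrt\ell/y_t^*)^{2\kappa/\eta-1}$.

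Use (a) when $y^2\le\log t$, and Proposition 2 with $\ell\le2y^2$ otherwise. For each $\delta>0$, we obtain $c_\delta>0$ such that, for large $t$,

$$\big|\log\big(\mathcal T_t(y)/\bar\Phi(y)\big)\big|\le1+\delta y^2,\qquad0\le y\le c_\delta y_t^*.\tag{11}$$

This proves (b). □

We turn to the lower bounds. Consider the directed multigraph on states with an edge $(s,a,s')$ whenever $P_{s,a}(s')>0$. Call a walk a *phase* if it uses at most one action at each state.

**Lemma 4 (Slow walks).** *There are constants $J,C$ such that, from every state and for every $m$, some walk of length $m$ consists of at most $J$ phases and has pair counts within $C$ of $m\lambda$.*

*Proof.* The edge weights $\lambda(s,a)P_{s,a}(s')$ form a circulation of total mass one. Decompose it into finitely many simple cycles with weights $q_j>0$. For each $j$ in turn, reach the $j$th cycle by a simple path and go around it $\lceil q_jm\rceil$ times. Each connecting path is a phase, and so is each run around one cycle. The length is between $m$ and $m+C$. Truncate the walk to length $m$. □

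**Proposition 3 (A persistent outlier).** *In the anomalous case, let Assumptions 1–5 hold, and put $Y_i=m^{1/\theta}(m/i)^{\bar\kappa}=(m^{1/\eta}/i)^{\bar\kappa}$. There is $c_1>0$ such that, for large $m$, the following hold on an event $\mathcal B_m$ of probability at least $e^{-Cm}$:*

$$\mathcal E_i\le C\sqrt{\log i/i}\quad(i\ge m),\qquad cY_iv\le\Delta_i\le CY_iv\quad(m\le i\le c_1m^{1/\eta}).$$

*Proof.* Starting from a state of positive initial probability, prescribe the first $m$ transitions in three parts:

1. a slow walk of fixed length $n_0$;
2. $D$ tours of a fixed closed walk that uses every edge;
3. a slow walk for the remaining time.

Then $\|N_m-m\lambda\|\le C$. Choose $n_0$ large. By Assumption 3, all step sizes during the tours then lie in $[c,\frac12]$.

Fix a large $K$. Require $\|Q_0\|_\infty\le K$ and $|r_i|\le K$ for $i<m$, with one exception: the reward at the first visit to $z^\circ$ in the tours must lie in $[y,K_1y]$. By Assumptions 4 and 5, for a large fixed $K_1$ this requirement has probability at least $e^{-Cy^\theta}$. The whole prescription has probability at least $e^{-C(m+y^\theta)}$.

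Put $\tilde Q=Q+\frac K{1-\gamma}\mathbf 1$. The update becomes

$$\tilde Q(z_i)\leftarrow(1-\beta_i)\tilde Q(z_i)+\beta_i\big(r_i+K+\gamma\max_a\tilde Q(s_{i+1},a)\big),$$

so $\tilde Q\ge0$ throughout. During the tours, each entry loses at most a factor two per step. After the first tour, $\tilde Q(z^\circ)\ge cy$. By irreducibility, each further tour extends such a bound to at least one more pair, with a smaller $c$, until all pairs are covered. Thus $\min\tilde Q\ge cy$ after the tours.

Now consider a phase that starts with $\min\tilde Q=q$. Since $A\ge2$, every state has an action that is not updated in this phase. Hence $\max_a\tilde Q(s,a)\ge q$ for all $s$ throughout the phase, and every update target is at least $\gamma q$. So $\min\tilde Q\ge\gamma q$ at the end of the phase, whatever its length and step sizes.

It follows that $\min\tilde Q_m\ge c\gamma^Jy$. Take $y$ to be a large constant multiple of $m^{1/\theta}$. We obtain an event in $\mathcal F_m$, of probability at least $e^{-Cm}$, on which $m^{1/\theta}v\le\Delta_m\le Cm^{1/\theta}v$.

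Given this event, the conditional part of Lemma 2 shows that $\mathcal E_i\le C\sqrt{\log i/i}$ for all $i\ge m$, with probability at least $\frac12$. Let $\mathcal B_m$ be the intersection. For the blocks from $m$, the sum $\sum_j\mathcal E_{\tau_j}$ is then small, and (5) gives the upper bound on $\Delta_i$.

For the lower bound, suppose that $\Delta_{\tau_j}\ge q_jv$ with $q_j\ge0$. Compare with the solution of (1) started from $q_jv$ at time $\tau_j$. By (3), Lemma 1 and $\bar\varphi_T(q_jv)=q_je^{-\bar\mu T}v$,

$$\Delta_i\ge\big(q_je^{-\bar\mu(T_i-T_{\tau_j})}(1-C\mathcal E_{\tau_j})-C\big)v,\qquad\tau_j\le i\le\tau_{j+1}.$$

Since $\prod_j(1-C\mathcal E_{\tau_j})\ge\frac12$, induction gives $\Delta_i\ge(cY_i-C)v$ as long as the right side is nonnegative. Choose $c_1$ so that $cY_i\ge2C$ for $i\le c_1m^{1/\eta}$. □

**Proof of Theorem 2.** If $u$ has positive entries, then $u^\top Bu>0$, so $\sigma_u>0$. It suffices to prove the upper bound for the norm and the lower bound for such $u$.

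Put $\varepsilon^*=y_t^*\sqrt{p_t}$. Apply (11) to $u$, and to a basis of positive vectors and their negatives. This gives both bounds with exponent $\varepsilon^2/p_t$ for $\varepsilon\le c_2\varepsilon^*$, where $c_2>0$ is small. The regular case follows.

In the anomalous case, the ratio

$$\frac{n_\varepsilon^\eta}{t\varepsilon^2}=t^{\eta-1}\varepsilon^{\eta/\kappa-2}\log^{-d\eta/\kappa}(1/\varepsilon)$$

is of order one at $\varepsilon=\varepsilon^*$. Since $\eta/\kappa<2$, it is bounded below for $\varepsilon\le\varepsilon^*$, and is at most $C(\varepsilon^*/\varepsilon)^c$ for $c_2\varepsilon^*\le\varepsilon\le\varepsilon_0$. This settles the range $\varepsilon\le c_2\varepsilon^*$. It also shows that the last assertion of the theorem follows from the lower bound.

Now let $c_2\varepsilon^*\le\varepsilon\le\varepsilon_0$. Uniformly in this range,

$$I_t(\varepsilon)\asymp n_\varepsilon^\eta\ge t^c,\qquad\psi(n_\varepsilon/t)\asymp\varepsilon,\qquad\sqrt{\log t/t}=o(\varepsilon).$$

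We also use $\psi(qq')\le\psi(q)\psi(q')$ for $q,q'\le1$.

For the upper bound, apply (8) with $\ell=(\delta n_\varepsilon)^\eta$. Outside probability $Ce^{-\ell}$, it gives $\|\Delta_t\|_\infty\le C(\psi(\delta)+\delta^{\eta/2})\varepsilon$. This is at most $\varepsilon$ for a small fixed $\delta$.

For the lower bound, put $n=\lceil Kn_\varepsilon\rceil$ and $m=\lceil(n/c_1)^\eta\rceil$. Take $K$ large and then $\varepsilon_0$ small, so that $m\le n\le t$ for large $t$. On $\mathcal B_m$, we have $\Delta_n\ge c_3v$ for a constant $c_3>0$ independent of $K$. Decrease $c_3$ so that, by (5), the solution $x$ of (1) with $x_n=c_3v$ stays in the ball of radius $\delta_0$. By order preservation, (6) and (7),

$$\Delta_t\ge x_t=c_3e^{(T_t-T_n)L}v+O\big(\sqrt{\log t/t}\big).$$

The matrix $e^{TL}$ is nonnegative, so $\|e^{TL}v\|=\|e^{TL}\|$. Therefore

$$u^\top\Delta_t\ge c\,\psi(n/t)-o(\varepsilon)\ge c\,\varepsilon/\psi(1/K)-o(\varepsilon)>\varepsilon$$

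if $K$ is large. Finally, $\mathbb P(\mathcal B_m)\ge\exp(-Cn_\varepsilon^\eta)$. □

**Proof of Theorem 3.** All selections are correct when $\operatorname{sp}(\Delta_t)$ is smaller than the least action gap. So Proposition 1 gives the first claim.

For the rest, $H=I$, $\bar\kappa=\kappa$, and we take $v=\mathbf 1$. Fix $b\in(1-\gamma,\mu_{\rm sp})$ and $\chi\in(0,\frac12]$ with $\kappa+\chi<kb$. Under the condition of part 2, choose them with $\chi=\frac12$. Take the block length $M$ so large that $\operatorname{sp}(\bar\varphi_T(x))\le e^{-bT}\operatorname{sp}(x)$ for $T\ge M$.

*Step 1: the span.* For a small $\delta_1>0$, suppose that

$$\|\Delta_m\|\le Cm^{1/\theta},\qquad\mathcal E_i\le\delta_1\sqrt{m/i}\quad(m\le i\le t).\tag{12}$$

By (5), $\|\Delta_i\|\le C(1+Y_i)$. So the error in (3) on the block starting at $\tau_j$ is at most $C\delta_1(1+Y_{\tau_j}\sqrt{m/\tau_j})$. Part 1 of Lemma 1 gives

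$$\operatorname{sp}(\Delta_{\tau_{j+1}})\le e^{-b(T_{\tau_{j+1}}-T_{\tau_j})}\operatorname{sp}(\Delta_{\tau_j})+C\big(1+Y_{\tau_j}\sqrt{m/\tau_j}\big).$$

Since $kb>\kappa+\chi$, iteration yields, with $C$ independent of $\delta_1$,

$$\operatorname{sp}(\Delta_i)\le C\big(1+Y_i(m/i)^\chi\big),\qquad m\le i\le t.\tag{13}$$

Note also that $Y_i\sqrt{m/i}=(m^{1/\eta^\sharp}/i)^{\kappa+1/2}$.

*Step 2: the upper bound on $1-\mathrm{PCS}_t$.* Let $\chi=\frac12$ and $m=\lceil(\delta_1t)^{\eta^\sharp}\rceil$. By (2) and Lemma 2, (12) fails with probability at most $Cte^{-cm}$.

Under (12), from time $\delta_1t$ onward the span is at most $C$ and each block error is at most $C\delta_1$. Part 3 of Lemma 1 then gives $\operatorname{sp}(\Delta_t)\le C(\delta_1^\kappa+\delta_1)$, with $C$ independent of $\delta_1$. For small $\delta_1$, this is below the least action gap. Hence $1-\mathrm{PCS}_t\le C\exp(-ct^{\eta^\sharp})$.

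*Step 3: a change of exploration policy.* For the lower bound, put $m=\lceil t^{\eta^\sharp}\rceil$. Then $t\le c_1m^{1/\eta}$ for large $t$, $Y_t\asymp\sqrt{t/m}$, and $R:=Y_t(m/t)^\chi\ge c$.

Fix $\delta\in(0,\frac12)$ and $K\ge1$, to be chosen later. Until then, the constants do not depend on them, although the meaning of "large $t$" may. Put $n=\lceil(1-\delta)t\rceil$. On $\mathcal B_m$, (12) holds for large $t$. So the $\mathcal F_n$-measurable event

$$\mathcal C=\Big\{cY_t\le\min\Delta_n\le CY_t,\quad\operatorname{sp}(\Delta_n)\le CR,\quad\|w_n-\lambda\|\le C\sqrt{\log t/t}\Big\}$$

contains $\mathcal B_m$ and has probability at least $e^{-Cm}$.

On $\mathcal C$, all entries are far too large and nearly equal. We show that slightly oversampling the optimal actions makes their values fall below the others. Put $\varepsilon=K(m/t)^\chi\to0$. Let $\mathbb P'$ be the law under which the actions at times $n<i\le t$ are drawn from

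$$\pi'(a\mid s)=(1-\varepsilon)\pi(a\mid s)+\varepsilon\mathbf 1\{a=a^*(s)\}.$$

By irreducibility, the stationary law of $\pi'$ is $\lambda'=\lambda+O(\varepsilon)$, and its Poisson solutions in (4) are uniformly bounded. Writing $\lambda(s)$ and $\lambda'(s)$ for the state marginals, we have, for $a\ne a^*(s)$,

$$\frac{\lambda'(s,a^*(s))}{\lambda(s,a^*(s))}-\frac{\lambda'(s,a)}{\lambda(s,a)}=\frac{\lambda'(s)}{\lambda(s)}\cdot\frac{\varepsilon}{\pi(a^*(s)\mid s)}\ge\frac\varepsilon2 .\tag{14}$$

The $\xi_i$ remain martingale differences under $\mathbb P'$. As in Lemma 2, on $\mathcal C$ and conditionally on $\mathcal F_n$, the following holds with $\mathbb P'$-probability at least $\frac12$:

$$N_l-N_n=(l-n)\lambda'+O(\sqrt{t\log t}),\qquad\Big\|\sum_{i=n}^{l-1}\beta_i\xi_i\mathbf e_{z_i}\Big\|\le1\qquad(n\le l\le t).\tag{15}$$

In particular, $w_l=\lambda+O(\varepsilon\delta+\sqrt{\log t/t})$ there.

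*Step 4: the ranking is reversed.* Work on $\mathcal C$ and (15). Let $h_n=\min\Delta_n$ and $h_{i+1}=(1-(1-\gamma)p_i)h_i$. Define

$$x_i=\Delta_i-h_i\mathbf 1,\qquad X_l=\sum_{i=n}^{l-1}h_i(\beta_i\mathbf e_{z_i}-p_i\mathbf 1).$$

Since $U(x+h\mathbf 1)=U(x)+h\mathbf 1$, the recursion (1) becomes

$$x_l=x_n-(1-\gamma)X_l+\sum_{i=n}^{l-1}\beta_i\mathbf e_{z_i}\big(\gamma U(x_i)(s_{i+1})-x_i(z_i)+\xi_i\big).\tag{16}$$

We have $h_i\asymp Y_t$, $\sum_{n\le i<t}p_i\asymp\delta$, $\varepsilon Y_t=KR$, and $Y_t\sqrt{\log t/t}\to0$. The sequence $h_ip_i$ is decreasing, so summation by parts with (15) gives

$$X_l(z)=\Big(\frac{\lambda'(z)}{\lambda(z)}-1\Big)\sum_{i=n}^{l-1}h_ip_i+O(KR\delta^2)+o(1).$$

Thus $\|X_l\|\le CKR\delta$. Gronwall's inequality in (16) gives $\max_l\|x_l\|\le CR(1+K\delta)$. Substituting this back into (16) gives $\|x_t+(1-\gamma)X_t\|\le CR(1+K\delta^2)$. By (14), for every $s$ and $a\ne a^*(s)$,

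$$Q_t(s,a^*(s))-Q_t(s,a)\le R\,(C+CK\delta^2-cK\delta).$$

Choose $\delta$ small and then $K$ large, so that the right side is negative. The selection is then wrong in every state.

*Step 5: the cost of the change.* Given $\mathcal F_n$, the relative entropy of $\mathbb P'$ with respect to $\mathbb P$ is at most $Ct\varepsilon^2$. By the data-processing inequality, an event of conditional $\mathbb P'$-probability at least $\frac12$ has conditional $\mathbb P$-probability at least $\frac14e^{-2Ct\varepsilon^2}$. Therefore

$$-\log(1-\mathrm{PCS}_t)\le C\big(m+t(m/t)^{2\chi}\big).$$

This is $O(t^{1-c})$ for every $k>0$, which proves part 1. When $\chi=\frac12$, it is $O(t^{\eta^\sharp})$. Together with Step 2, this proves part 2. □
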